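# Lower Bounds for Rerouting Three or More Flows on Planar Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of moving $k$ unsplittable flows from old to new paths in $\ell$ asynchronous rounds without congestion, where the two paths of each flow form an acyclic graph. Amiri, Dudycz, Parham, Schmid and Wiederrecht solved it for two flows and proved it NP-hard for six. They left open the cases of three to five flows and of planar networks.

We settle both questions: on planar networks with unit demands, the problem is NP-complete for all fixed $k\ge3$ and $\ell\ge3$, and polynomial otherwise.

We then quantify the hardness. On planar networks with $n$ vertices, a separator algorithm takes time $\ell^{O(k\sqrt n)}$. For $3\le k\le n^{1/2-\varepsilon}$ and $3\le\ell\le n^2$, we show that these networks simulate arbitrary 3-SAT instances with $\Omega(k\sqrt n\log\ell)$ clauses, so any saving in the exponent transfers to 3-SAT. In the same range, and without any complexity assumption, the worst-case size of a decomposable circuit (DNNF) representing the switching times of all feasible schedules is $\ell^{\Theta(k\sqrt n)}$.

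## 1 Introduction

A software-defined network changes its routes by sending new forwarding rules to its switches. The switches apply these rules at unpredictable times. The controller therefore works in rounds, and each round must be safe however its updates are interleaved. Which updates should go into which round?

Amiri et al. [1] study this question for unsplittable flows whose old and new paths form an acyclic pair. They compute shortest congestion-free schedules for two flows in linear time, and show that feasibility is NP-hard for six flows. They close by asking whether efficient algorithms extend to three, four or five flows, and whether planarity helps. We show how little room there is in either direction.

### 1.1 A Simple Example

Take two disjoint routes from $s$ to $t$, both of capacity 2, and three unit flows. Two flows must move from the first route to the second, and they switch in rounds $x$ and $z$. The third moves in the opposite direction, in round $y$.

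The first route has room for the third flow once one of the others has left. The second route can take both of the others only after the third has left. The conditions are thus
$$\min(x,z)<y \qquad\text{and}\qquad y<\max(x,z).$$
Both $x<y<z$ and $z<y<x$ are allowed. The scheduler has a choice which the dependency graph used for two flows cannot express. All our constructions are built from these two kinds of constraints and from plain precedences $x<y$.

### 1.2 Our Contributions

Throughout, every flow pair is acyclic, $n$ is the number of vertices, and logarithms are binary. Our lower bounds use planar networks of bounded degree with unit demands.

1. **The boundary of tractability.** Deciding whether $k$ flows can be rerouted in $\ell$ rounds is NP-complete on planar networks for all fixed $k,\ell\ge3$ (Theorem 9). Neither bound can be lowered unless P = NP. For three flows it is also NP-hard to distinguish planar networks with a 65-round schedule from those with no schedule at all (Corollary 14).

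2. **The exponent.** Planar instances can be solved in time $\ell^{O(k\sqrt n)}$, up to a polynomial factor (Theorem 4). Our main result is a matching reduction. For $3\le k\le n^{1/2-\varepsilon}$ and $3\le\ell\le n^2$, planar instances simulate 3-SAT with $\Omega(k\sqrt n\log\ell)$ clauses (Theorem 11). An algorithm with running time $\ell^{o(k\sqrt n)}$ would therefore solve 3-SAT with $N$ clauses in time $2^{o(N)}$ (Corollary 15). So would a $2^{o(\sqrt n\log n)}$ feasibility test for three flows.

3. **An unconditional tight bound.** The separator algorithm represents the switching times of all feasible schedules by a DNNF of size $\ell^{O(k\sqrt n)}$. In the same parameter range, some planar networks require size $\ell^{\Omega(k\sqrt n)}$ (Theorem 16). The lower bound covers ordered binary decision diagrams under every variable order.

The usual drawing of a formula with $N$ clauses has about $N^2$ crossings, and so yields only $N=\Theta(\sqrt n)$. We let each crossing serve $\Theta(k)$ flows, each of which carries $\Theta(\log\ell)$ bits in its switching time. Reading these bits takes $\ell^{\Theta(1)}$ vertices, which we cannot afford at every crossing. The main work is to confine the reading to $o(n)$ vertices, while every flow remains a single acyclic pair.

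### 1.3 Paper Organization

Section 2 gives the model and Section 3 the upper bounds. Section 4 turns precedence constraints into planar networks. Section 5 treats a fixed number of rounds, and Section 6 proves the main result. Sections 7 and 8 discuss earlier work and open questions.

## 2 The Formal Model

We use the model of [1], and write $[m]=\{1,\dots,m\}$.

**Definition 1 (Network, Schedule).** A *network* consists of a directed graph without parallel edges, capacities $c(e)$, vertices $s$ and $t$, and $k$ flows. Each flow has a demand, an *old* $(s,t)$-path and a *new* $(s,t)$-path, and the union of these two paths is acyclic. The old paths together respect the capacities, and so do the new paths.

Initially the old edges of each flow are active. The *update* $(v,i)$ deactivates the old outgoing edge of flow $i$ at $v$ and activates the new one; either may be absent. A set of updates is *consistent* if, after performing them, the active edges of each flow lead from $s$ to $t$ and these $k$ paths together respect the capacities.

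An *$\ell$-round schedule* partitions all updates into $\ell$ ordered, possibly empty, rounds. It is *feasible* if every subset of every round, together with all earlier rounds, is consistent.

There are $kn$ updates, so if a feasible schedule exists, then $kn$ rounds suffice.

By acyclicity, the two paths of a flow visit their common vertices in the same order. Between consecutive common vertices, they either share an edge or form two distinct, internally disjoint paths. In the latter case these two paths are a *block* [1, 2]. The block *switches* when its first vertex is updated.

For an edge $e$, let $O(e)$ and $U(e)$ be the sets of blocks that have $e$ on their old and new path, respectively. Let $\kappa(e)$ be the total demand of the flows that use $e$ on both paths, and let $d_b$ be the demand of the flow of block $b$.

**Definition 2 (Valid Timing).** A map $\tau$ from blocks to $[\ell]$ is a *valid timing* if the following hold.

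- **(T1)** $\tau(b)\ge2$ if the new path of $b$ has an inner vertex, and $\tau(b)\le\ell-1$ if its old path has one.
- **(T2)** For every edge $e$ and every $r\in[\ell]$,
$$\kappa(e)+\sum_{b\in O(e):\ \tau(b)\ge r}d_b+\sum_{b\in U(e):\ \tau(b)\le r}d_b\ \le\ c(e).$$

The next lemma restates the block analysis of [1, 2] in the form we need.

**Lemma 3.** *The valid timings are exactly the switching times of the feasible $\ell$-round schedules.*

*Proof.* Take a feasible schedule. A flow enters the new path of a block if the block has switched, and the old path otherwise. Suppose an inner vertex of the new path of $b$ is updated in round $\tau(b)$ or later. Then performing only the switch of $b$ in round $\tau(b)$ interrupts the flow. Suppose an inner vertex of the old path is updated in a round $r\le\tau(b)$. Then performing only this update in round $r$ interrupts the flow. This gives (T1).

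For (T2), perform in round $r$ only the switches of the blocks $b\in U(e)$ with $\tau(b)=r$. The load of $e$ is then the left side of (T2).

Conversely, let $\tau$ be valid. Switch each block $b$ in round $\tau(b)$, update the inner vertices of its old path in round $\ell$, and perform all other updates in round 1. By (T1), no flow is interrupted. During round $r$, the load of $e$ is at most the left side of (T2). ∎

Introduce a Boolean variable $X_{b,r}$ for the statement $\tau(b)=r$. These are among the schedule variables of the integer program in [1]. The *timing function* $\Phi_{G,\ell}$ of a network $G$ accepts exactly the assignments that describe valid timings.

A *DNNF* is a circuit of AND and OR gates over literals and constants, in which the subcircuits entering any AND gate mention disjoint sets of variables. Fixing a variable or quantifying it existentially does not increase the size of a DNNF [8].

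## 3 A Separator Algorithm

The upper bound is standard dynamic programming, and it allows arbitrary demands.

**Theorem 4.** *For a planar network and $\ell\ge2$, a feasible $\ell$-round schedule can be found, if one exists, in time $\ell^{O(k\sqrt n)}$ times a polynomial in the input size. Moreover, $\Phi_{G,\ell}$ has a DNNF of size $\ell^{O(k\sqrt n)}$.*

*Proof.* Compute a tree decomposition of the network of width $O(\sqrt n)$ [16]. For a block $b$, let $V_b$ be its vertex set without its last vertex. This set is connected, and it is disjoint from $V_{b'}$ for every other block $b'$ of the same flow.

Replace each bag by the set of blocks $b$ for which $V_b$ meets it. The new bags have size $O(k\sqrt n)$, and those containing a given block form a subtree. All blocks in condition (T2) for $e$ contain the tail of $e$ in $V_b$, so they share a bag.

Make the decomposition nice, with empty bags at the root and the leaves. Create a gate for every node and every assignment of rounds to its bag. The gate is false if the assignment violates a condition whose blocks all lie in the bag. Otherwise it is defined as follows.

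- At a leaf, it is true.
- At an introduce node, it equals the corresponding gate of the child.
- At a join node, it is the AND of the corresponding gates of the children.
- At a node forgetting $b$, it is an OR over $r\in[\ell]$. The $r$th term is the AND of the child's gate for $\tau(b)=r$ and of $X_{b,r}\wedge\bigwedge_{r'\ne r}\neg X_{b,r'}$.

The root gate computes $\Phi_{G,\ell}$. Every block is forgotten exactly once, so the circuit is a DNNF. A bottom-up pass finds a valid timing if there is one, and Lemma 3 turns it into a schedule. ∎

With very many flows, another algorithm is faster. It explains why our main theorem restricts $k$.

**Lemma 5.** *Planar instances with unit demands can be decided in time $(k+1)^{O(\ell n)}$.*

*Proof.* Process the blocks one at a time, trying every round allowed by (T1). Keep the set of attainable vectors of partial left sides of (T2). Each vector has $O(\ell n)$ entries from $\{0,\dots,k\}$. Accept if some final vector respects the capacities. ∎

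## 4 Planar Networks from Precedence Constraints

**Definition 6 (Precedence System).** A *precedence system* $\Sigma$ consists of *events* and *constraints*. A constraint is a pair $(A,B)$ of disjoint nonempty sets of events with $|A|+|B|\le3$, called its *left* and *right* side. A *solution* assigns a real time $\tau(x)$ to each event so that $\min_{x\in A}\tau(x)<\max_{y\in B}\tau(y)$ for every constraint. The size $|\Sigma|$ counts events and constraints.

We often identify an event with its time, and write constraints as $x<y$, $\min(x,y)<z$ or $x<\max(y,z)$.

**Definition 7 (Weave).** A *weave* of side $m$ places each constraint in a cell of an $m\times m$ array. A cell may hold many constraints. Each event receives a colour, and each colour is either *horizontal* or *vertical*. Each event also receives a *segment* containing all its constraints. This is an interval of one row if its colour is horizontal, and an interval of one column otherwise. Events of the same colour must have disjoint segments.

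Colours will become flows, and events will become blocks. By (T1), a block can switch in the first or last round only if one of its paths is a single edge. We may therefore declare some events *early* and some others *late*. An early event must occur on the right side of at most one constraint. A late event must occur on the left side of at most one constraint. The remaining events are *ordinary*.

A *unit network* is a planar network with unit demands and capacities at most $k$, whose degrees are bounded by an absolute constant.

**Lemma 8.** *From a weave of $\Sigma$ with side $m$ and at most $k$ colours, $k\ge3$, one can construct in polynomial time a unit network with $k$ flows and $O(m^2+|\Sigma|)$ vertices. Its blocks are the events of $\Sigma$, and for every $\ell$:*

- *(a) Every valid timing solves $\Sigma$.*
- *(b) An integer solution of $\Sigma$ is a valid timing if early events lie in $[1,\ell-1]$, late events in $[2,\ell]$, and ordinary events in $[2,\ell-1]$.*

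*Proof.* We may assume that $m$ is odd and, by adding unused colours, that there are exactly $k$ colours.

1. **Stations.** A *station* is a $4\times4$ grid with vertices $(i,j)$, where $i$ is the *lane* and $j$ the position along the lane. For now, all edges are present in both directions. The *special edge* of the station leads from $u=(2,2)$ to $v=(2,3)$.

   Every constraint gets a station in its cell. The *root* of an early event is the station of the constraint that has the event on its right side. For a late event, use the left side instead. If there is no such constraint, add a private root station in a cell of the event's segment.

2. **Strips.** Concatenate the stations of each cell in any order, with one additional empty station at each end. This gives a grid with four lanes, the *strip* of the cell.

3. **Snakes.** Draw the cells as lattice points. The *row snake* is a curve that traverses the rows one after another in alternating directions, turning outside the array. The *column snake* does the same for the columns. Both lead from cell $(1,1)$ to cell $(m,m)$, and they meet only in the cells.

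   At each cell, bend the two curves so that they share a short piece and traverse it in the same direction. Replace this piece by the strip. Between consecutive strips, replace each snake by four parallel paths of length two that join equally numbered lanes.

   Lanes of the same snake do not cross. Lanes of different snakes cross $O(1)$ times near each end of a strip. Put a vertex at each such crossing. The resulting graph is planar, has bounded degree, and has $O(m^2+|\Sigma|)$ vertices. Let $s$ and $t$ be the first and last vertex of lane 4.

4. **Flows.** The flow of a horizontal colour follows the row snake, and that of a vertical colour follows the column snake. Thus no flow uses both lanes at a crossing. Outside the segments of its colour, both paths of a flow run forward on lane 4.

   The segment of an event $x$ corresponds to a consecutive sequence of stations on its snake. The *opening turn* of $x$ is the path $(3,1),(2,1),(1,1)$ in the first of these stations. Its *closing turn* is $(1,4),(2,4),(3,4)$ in the last. Both stations are empty.

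5. **Ordinary events.** In the first station, both paths step from $(4,1)$ to $(3,1)$. The old path takes the opening turn, lane 1 and the closing turn. The new path takes lane 3. They meet at $(3,4)$ in the last station and step to $(4,4)$.

   In the station of a constraint with $x$ on the left side, the old path makes the detour $(1,2),u,v,(1,3)$. If $x$ is on the right side, the new path makes the detour $(3,2),u,v,(3,3)$.

6. **Early and late events.** Both paths stay on lane 4 until the root. There they reach $u$ through $(4,2),(3,2)$, and they return from $v$ to lane 4 through $(3,3),(4,3)$.

   Between $u$ and $v$, the *short* path is the special edge. The *long* path starts with $u,(2,1),(3,1)$ and runs backward on lane 3 to the first station. It takes the opening turn, lane 1 and the closing turn. It then runs backward on lane 3 to the root and ends with $(3,4),(2,4),v$. In every station other than the root whose constraint contains $x$, it makes the detour from lane 1 through the special edge.

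   For an early event the short path is new and the long path is old. For a late event the roles are exchanged.

7. **Capacities.** The special edge of a constraint $(A,B)$ has capacity $|A|+|B|-1$. All other edges have capacity $k$. Delete unused edges and vertices.

For each event we have built two internally disjoint paths with the same ends, which are otherwise disjoint from the rest of their flow. Hence every flow pair is acyclic, and its blocks are the events of its colour.

The special edge of $(A,B)$ lies on the old paths of the blocks in $A$, on the new paths of the blocks in $B$, and on no other path. Both sides are nonempty, so the initial and final loads respect its capacity. Condition (T2) fails on this edge exactly if some round $r$ satisfies $\max_B\tau\le r\le\min_A\tau$, that is, exactly if the constraint is violated. On all other edges (T2) always holds. This proves (a). For (b), the stated ranges also guarantee (T1). ∎

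From now on let $q=\lfloor k/3\rfloor$. For each *index* $i\in[q]$ we use one horizontal colour $\mathrm{red}_i$ and two vertical colours $\mathrm{blue}_i$ and $\mathrm{green}_i$.

## 5 NP-hardness for Three Flows and Three Rounds

**Theorem 9.** *Fix $k$ and $\ell$. Deciding whether a network with $k$ acyclic flow pairs has a feasible $\ell$-round schedule takes polynomial time if $k\le2$ or $\ell\le2$. Otherwise it is NP-complete, even on unit networks.*

Call a CNF formula *sparse* if each clause has two or three literals on distinct variables, and each variable occurs in at most three clauses. 3-SAT reduces to sparse formulas with a linear increase in the number of clauses: eliminate unit clauses, give each occurrence its own variable, and join the copies of a variable by a cycle of implications [20].

We say that $(G,\ell)$ *encodes* a formula $\varphi$ if two conditions hold:

- $G$ has a feasible $\ell$-round schedule if and only if $\varphi$ is satisfiable.
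- The Boolean function $\varphi$ arises from $\Phi_{G,\ell}$ by fixing some variables, quantifying others existentially, and renaming the rest.

The second condition is needed only for Theorem 16.

**Lemma 10.** *Fix $\ell\ge3$. Given $k\ge3$ and a sparse formula $\varphi$ with $N$ clauses, one can construct in polynomial time a unit network $G$ with $k$ flows and $O((N/k)^2+N)$ vertices such that $(G,\ell)$ encodes $\varphi$.*

*Proof.* Every literal $\lambda$ gets an event $a_\lambda$. Time 1 will mean that $\lambda$ is true.

1. **Deadlines.** Every variable $v$ gets two events $z_v$ and $z'_v$. Each starts a private increasing chain with $\ell-3$ further events. In a solution with values in $[\ell]$, we thus have $z_v,z'_v\le3$.

2. **Variable gadgets.** For each $v$, add private events $g_0,\dots,g_5$ and the constraints
$$g_0<\max(a_v,g_1),\quad g_1<g_2,\quad \min(g_2,g_3)<z_v,\quad g_4<g_3,\quad g_5<\max(a_{\neg v},g_4).$$

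3. **Batches.** A variable shares clauses with at most six others. By greedy colouring, split the variables into at most $3N/q+7$ *batches* of size at most $q$, so that no two variables in a batch share a clause. Order the batches arbitrarily.

4. **Clause gadgets.** Let a clause have literals $\lambda_1,\lambda_2,\lambda_3$ on variables $v_1,v_2,v_3$, listed in batch order. Add private events $f_1,\dots,f_4$ and the constraints
$$a_{\lambda_1}<f_1,\quad \min(f_1,f_2)<z'_{v_1},\quad a_{\lambda_2}<\max(f_2,f_3),\quad \min(f_3,f_4)<z'_{v_2},\quad a_{\lambda_3}<f_4.$$
   For a clause with two literals, omit $f_3$ and $f_4$, and use the first two constraints together with $a_{\lambda_2}<f_2$.

The early events are all $a_\lambda,g_0,g_1,g_4,g_5$. The late events are all $g_2,g_3,f_j$ and the last event of each deadline chain. These choices meet the occurrence restrictions of Section 4.

*The weave.* Give each batch six consecutive rows, in batch order, and give its variables distinct indices. For a variable $v$ of index $i$, the events $a_v,z_v,a_{\neg v},z'_v$ get colour $\mathrm{red}_i$. They occupy the whole of rows 1, 3, 5 and 6 of the batch, respectively.

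Place the five constraints of a variable gadget, in the listed order, in rows 1 to 5 of its batch, all in the first column. Distribute the clauses over $\lceil N/q\rceil$ further columns, with distinct indices within each column. Place each constraint of a clause gadget in the clause's column and in the row of the constraint's red event. These rows are strictly increasing in the listed order.

In a gadget of index $i$, colour the private events alternately $\mathrm{blue}_i$ and $\mathrm{green}_i$, and give each the shortest possible segment. Events of equal colour then have disjoint segments.

Finally, insert $\ell$ empty rows after every row, and add one more column. Run each deadline chain along this column, one constraint per cell, starting in the row of its first event. Colour its further events alternately $\mathrm{blue}_i$ and $\mathrm{green}_i$, where $i$ is the index of its variable.

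For fixed $\ell$, the weave has side $O(N/q+1)$ and the system has size $O(N)$. Let $G$ be the network given by Lemma 8.

*From timings to assignments.* Take a valid timing, and set $v$ true exactly if $a_v=1$. If $a_v=1$, the variable gadget gives, in turn,
$$g_1\ge2,\quad g_2\ge3,\quad g_3\le2,\quad g_4=1,\quad a_{\neg v}\ge2.$$
So every literal $\lambda$ with $a_\lambda=1$ is true.

Suppose that all literals of some clause have $a_\lambda\ge2$. Then $f_1\ge3$ and hence $f_2\le2$. Likewise $f_3\le2$, if this event exists. The constraint containing $a_{\lambda_2}$ is then violated. Thus the assignment satisfies $\varphi$.

*From assignments to timings.* Given a satisfying assignment, set $a_\lambda=1$ for true literals and $a_\lambda=2$ for false ones. Give each deadline chain the times $3,\dots,\ell$. Set
$$g_0=g_5=1,\quad g_1=3-a_v,\quad g_2=g_1+1,\quad g_4=3-a_{\neg v},\quad g_3=g_4+1,$$
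$$f_1=a_{\lambda_1}+1,\quad f_2=5-f_1,\quad f_4=a_{\lambda_3}+1,\quad f_3=5-f_4.$$
Every minimum in a constraint is now taken over $\{2,3\}$, and both maxima in a variable gadget equal 2. The only constraint left to check is the one containing $a_{\lambda_2}$. It holds if $\lambda_2$ is true, since $f_2\ge2$. Otherwise $\lambda_1$ or $\lambda_3$ is true, so $f_2=3$ or $f_3=3$. By Lemma 8(b), the timing is valid.

The two directions also show that quantifying all variables except the $X_{a_v,1}$ turns $\Phi_{G,\ell}$ into $\varphi$. ∎

*Proof of Theorem 9.* The case $k\le2$ is solved in [1]. As there are no parallel edges, every block has an inner vertex. For $\ell\le2$, condition (T1) therefore leaves at most one timing to test. For $k,\ell\ge3$, a valid timing is a certificate, and Lemma 10 gives hardness. ∎

## 6 Lower Bounds for Longer Schedules

We now show that additional rounds allow a network of the same size to hold a larger formula.

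**Theorem 11.** *For every $\varepsilon\in(0,1/2)$ there are $\gamma>0$ and $n_0$ with the following property. Let*
$$n\ge n_0,\qquad 3\le k\le n^{1/2-\varepsilon},\qquad 3\le\ell\le n^2,$$
*and let $\varphi$ be a sparse formula with at most $\gamma k\sqrt n\log\ell$ clauses. Then one can construct, in time polynomial in $n$, a unit network $G$ with $n$ vertices and $k$ flows such that $(G,\ell)$ encodes $\varphi$.*

### 6.1 Weaving Loosely Coupled Groups

The next lemma says that, when a system splits into many groups, constraints inside a group cost much less than events shared between groups.

**Lemma 12.** *Let every event of $\Sigma$ occur in a constraint, and let the constraints be split into $h^2$ groups of size at most $S$. Call an event shared if it occurs in more than one group. Let $P$ count the pairs $(x,j)$ such that $x$ is shared and occurs in group $j$.*

*One can construct in polynomial time a system $\Sigma'$ of size $O(|\Sigma|)$ that contains the events of $\Sigma$, and a weave of $\Sigma'$ with at most $3q$ colours and side*
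$$O\!\left(\frac{hS+P}{q}+h\right).$$
*Every solution of $\Sigma'$ solves $\Sigma$. If $\tau$ is an integer solution of $\Sigma$ with values in $[a,b]$, then $9\tau$ extends to an integer solution of $\Sigma'$ with values in $[9a-4,9b+4]$.*

*Proof.* A *relay* of $x$ is a new event of one of two kinds. A relay $x^+$ comes with the constraint $x<x^+$ and may replace $x$ on left sides. A relay $x^-$ comes with $x^-<x$ and may replace $x$ on right sides.

Suppose we introduce any number of relays of existing events. A solution of the new system solves the old one. Conversely, an integer solution $\tau$ of the old system gives a solution of the new one: use time $3\tau(x)$ for $x$ and $3\tau(x)\pm1$ for $x^\pm$. We apply this operation twice, which proves the claims about solutions.

1. **Separating the groups.** For each of the $P$ pairs $(x,j)$, introduce relays $x_j^-$ and $x_j^+$, and use them in place of $x$ throughout group $j$. Call the $2P$ new constraints *links*. Call the at most $3P$ events occurring in links *global*, and all other events *local*.

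   The *home* of a local event is its group, and the home of $x_j^\pm$ is $j$. Give each shared event of $\Sigma$ an arbitrary home. All events in a constraint of group $j$ now have home $j$.

2. **Rows.** Arrange the groups in an $h\times h$ pattern, whose rows we call *bands* and whose columns we call *stacks*. Each band receives a consecutive set of rows of the weave.

   The first $\lceil3S/q\rceil$ of them are for local events. For each group of the band separately, assign its local events distinct pairs of such a row and an index. If the band is home to $P'$ global events, it receives $\lceil P'/q\rceil$ further rows. Assign these events distinct pairs of such a row and an index.

   An event of index $i$ gets colour $\mathrm{red}_i$. We have used at most $(3hS+3P)/q+2h$ rows.

3. **Columns.** Each stack receives $\lceil S/q\rceil$ consecutive columns. For each of its groups separately, assign the constraints distinct pairs of such a column and an index. Assign the links distinct pairs in $\lceil2P/q\rceil$ further columns. We have used at most $(hS+2P)/q+h+1$ columns.

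4. **Connections.** Consider a constraint $C$ of index $i$ from step 3. Choose one of its events, and place $C$ in its assigned column and in the row of that event. Replace each of the at most two other events $x$ of $C$ by a private relay. Place the constraint of this relay in the same column and in the row of $x$. Give one of these relays colour $\mathrm{blue}_i$ and the other, if present, colour $\mathrm{green}_i$.

Each red event now has all its constraints in one row, and each blue or green event has them in one column. Give every event the shortest segment containing its constraints.

Two events of the same red colour in the same row are local events of different groups of one band. Their segments lie in the columns of different stacks, so they are disjoint. Two events of the same vertical colour in the same column come from different groups of one stack. Their segments lie in the rows of different bands, so they are disjoint as well. ∎

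### 6.2 Packing Bits into Switching Times

To make $P$ small, we let one shared event represent $w$ variables. Its value is its position among $2^w-1$ reference events. This way of storing a value is known from lower bounds for permutation problems [6, 13, 17].

**Lemma 13.** *Given $k\ge3$, $w\ge1$ and a sparse formula $\varphi$ with $N$ clauses, one can construct in time polynomial in $N$, $k$ and $2^w$ a unit network $G$ with $k$ flows and*
$$O\!\left(\Big(\frac N{kw}\Big)^2+2^wN+2^{24w}\right)$$
*vertices, such that $(G,\ell)$ encodes $\varphi$ for every $\ell\ge18\cdot2^w+29$.*

*Proof.* Put $L=2^w$ and $h=wL$.

1. **Words.** Split the clauses into $h^2$ groups of at most $\lceil N/h^2\rceil$ clauses. The *type* of a variable is the set of groups in which it occurs. A type has at most three elements, so there are at most $h^6$ types. Split the variables of each type into as few *words* of at most $w$ variables as possible. There are at most $3N/w+h^6$ words. For each word $W$, list all its assignments as $\alpha^W_1,\dots,\alpha^W_L$, with repetitions if necessary.

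2. **Events.** Introduce reference events $\theta_1,\dots,\theta_{L-1}$ and an event $x_W$ for each word. Introduce an event $y_{v,j}$ whenever variable $v$ occurs in group $j$. Write $[v=1]_j$ for the comparison $\theta_1<y_{v,j}$, and $[v=0]_j$ for $y_{v,j}<\theta_1$. At most one of the two can hold.

3. **Disjunctions.** In each clause of group $j$, replace the literals $v$ and $\neg v$ by $[v=1]_j$ and $[v=0]_j$. For every variable $v$ occurring in the group, with word $W$, and for every $i\in[L]$, also add to the group
$$(x_W<\theta_{i-1})\ \vee\ (\theta_i<x_W)\ \vee\ [v=\alpha^W_i(v)]_j.\tag{1}$$
   Comparisons involving $\theta_0$ or $\theta_L$ are omitted. Repeat comparisons so that every disjunction has exactly three.

4. **Disjunction gadgets.** Replace each disjunction $\bigvee_{i=1}^3(a_i<b_i)$ by eleven constraints in the same group, using private events $o,p,u_i,u'_i$:
$$\min(a_i,u_i)<b_i,\qquad \min(b_i,u'_i)<u_i,\qquad u_i<\max(u'_i,o)\qquad(i=1,2,3),\tag{2}$$
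$$o<\max(u_1,p),\qquad p<\max(u_2,u_3).\tag{3}$$

Call the resulting system $\Sigma$. Apply Lemma 12 and then Lemma 8, with all events ordinary, to obtain $G$.

*Size.* We have $|\Sigma|=O(LN)$, and each group has at most $S=11(1+3L)\lceil N/h^2\rceil$ constraints. Hence $hS=O(N/w+h^2)$. Only reference events and word events can be shared, and a word event occurs in at most three groups. Therefore
$$P\le h^2L+3(3N/w+h^6)=O(N/w+h^6).$$
The weave has side $O(N/(kw)+h^6)$. Since $h\le4^w$, the bound on the number of vertices follows.

*From timings to assignments.* A valid timing solves $\Sigma$. If $a_i<b_i$ fails in a gadget, then (2) gives, in turn, $u_i<b_i$, $u'_i<u_i$ and $u_i<o$. If this happened for all three $i$, the second constraint of (3) would give $p<o$, and the first would be violated. So every disjunction holds.

For a word $W$, let $i$ be the least index with $x_W\le\theta_i$, or let $i=L$ if there is none. For this $i$, the first two comparisons of (1) are false or omitted. Hence $[v=\alpha_i^W(v)]_j$ holds for every $v\in W$ and every group $j$ in which $v$ occurs.

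Combine these assignments of the words into one assignment $\alpha$. Then $[v=\beta]_j$ holds exactly if $\alpha(v)=\beta$. Since the translated clauses hold, $\alpha$ satisfies $\varphi$.

*From assignments to timings.* Let $\alpha$ satisfy $\varphi$. Set $\theta_i=2i$. Set $x_W=2i-1$ for an index $i$ such that $\alpha^W_i$ agrees with $\alpha$. Set $y_{v,j}=1+2\alpha(v)$. These times lie in $[1,2L-1]$, and all disjunctions hold.

In each gadget, set
$$(u_i,u'_i)=\begin{cases}(2L,\,2L+1)&\text{if }a_i<b_i,\\(0,\,-1)&\text{otherwise,}\end{cases}\qquad o=1,\qquad p=\max(u_2,u_3)-1.$$
In both cases (2) holds. Some $u_i$ equals $2L$, and $2L-1>1$, so (3) holds too.

This solution has values in $[-1,2L+1]$. Extend it by Lemma 12 and add 15 to all times. The values now lie in $[2,18L+28]$, so by Lemma 8(b) they form a valid timing for every $\ell\ge18L+29$.

*Recovering $\varphi$.* In the timing just constructed, $\theta_1=33$, and $y_{v,j}$ is 42 if $v$ is true and 24 otherwise. Fix $X_{\theta_1,33}=1$. For each $v$, choose one event $y=y_{v,j}$, fix $X_{y,r}=0$ for $r\notin\{24,42\}$, and rename $X_{y,42}$ to $v$. Quantify all remaining variables. By the two directions above, the resulting function is $\varphi$. ∎

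*Proof of Theorem 11.* Let $N$ be the number of clauses, and put $w=\lfloor(\varepsilon/64)\log\ell\rfloor$. For $\gamma\le1$ we have $N\le2n^{1-\varepsilon}\log n$. Implicit constants below depend only on $\varepsilon$.

If $w=0$, then $\ell<2^{64/\varepsilon}$ is bounded. Lemma 10 gives a network with $O(\gamma^2n)+o(n)$ vertices.

If $w\ge1$, then $\ell\ge2^{128w}\ge18\cdot2^w+29$, so Lemma 13 applies. From $w\ge(\varepsilon/128)\log\ell$ we get $N/(kw)\le128\gamma\sqrt n/\varepsilon$. From $2^w\le n^{\varepsilon/32}$ we get $2^wN+2^{24w}=o(n)$. Again there are $O(\gamma^2n)+o(n)$ vertices.

For sufficiently small $\gamma$ and large $n_0$, the network has at most $n$ vertices. To reach exactly $n$, prepend to all flows a common path of capacity $k$. ∎

### 6.3 Consequences

Taking $w=1$ in Lemma 13 settles the feasibility question of [1].

**Corollary 14.** *For every fixed $k\ge3$, it is NP-hard to distinguish unit networks with $k$ flows that have a feasible 65-round schedule from those that have no feasible schedule.*

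Next, any improvement of the exponent in Theorem 4 carries over to 3-SAT.

**Corollary 15.** *Let $k(n)$ and $\ell(n)$ be polynomial-time computable. Suppose that, for large $n$, they lie in the range of Theorem 11 and at most double when $n$ increases by one. Let $T$ be nondecreasing. If $\ell(n)$-round feasibility of unit networks with $n$ vertices and $k(n)$ flows can be decided in time $T(k\sqrt n\log\ell)\,n^{O(1)}$, then 3-SAT with $N$ clauses can be decided in time $T(O(N))\,N^{O(1)}$.*

*Proof.* We may assume that the formula is sparse and that $N$ is large. Put $f(n)=k(n)\sqrt n\log\ell(n)$, and choose the least $n\ge n_0$ with $\gamma f(n)\ge N$. Then $n=O(N^2)$ and $f(n)\le8f(n-1)<8N/\gamma$. Apply Theorem 11. ∎

If the Exponential Time Hypothesis (ETH) holds, then 3-SAT has no $2^{o(N)}$ algorithm [12], and the exponent $k\sqrt n\log\ell$ is optimal up to a constant factor. The corollary is informative without ETH as well. For instance, taking $\ell=n^2$ shows that a $2^{O(\sqrt n)}$ feasibility test for three flows would solve 3-SAT in time $2^{O(N/\log N)}$.

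Suppose only that 3-SAT has no $2^{O(N^{1-\delta})}$ algorithm for any $\delta>0$. Then the corollary excludes running time $2^{O((k\sqrt n)^{1-\delta})}$ for every $\delta>0$. Under the same assumption, the constant $1/2$ in Theorem 11 is best possible. Indeed, for fixed $\ell$ and $k=n^{1/2+\varepsilon}$, the theorem would encode $\Omega(n^{1+\varepsilon})$ clauses in instances that Lemma 5 solves in time $2^{O(n\log n)}$.

Our last result needs no assumption.

**Theorem 16.** *Fix $\varepsilon\in(0,1/2)$. Let $n$ be sufficiently large, $3\le k\le n^{1/2-\varepsilon}$ and $3\le\ell\le n^2$. Over all planar networks $G$ with $n$ vertices and $k$ acyclic flow pairs, the worst-case size of a smallest DNNF for $\Phi_{G,\ell}$ is $\ell^{\Theta(k\sqrt n)}$. The lower bound is attained by unit networks.*

*Proof.* The upper bound is Theorem 4. For the lower bound we use the following known result. If $H$ is a graph of bounded degree, then every DNNF for
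$$\varphi_H=\bigwedge_{\{u,v\}\in E(H)}(u\vee v)$$
has size $2^{\Omega(\operatorname{tw}(H))}$, where $\operatorname{tw}$ denotes treewidth. This is due to Amarilli et al. [3], extending the bound of Bova et al. [5] for expanders.

Cubic expanders exist for all large even orders and have linear treewidth. Choose one with $N=\Theta(k\sqrt n\log\ell)$ edges, where $N\le\gamma k\sqrt n\log\ell$. The formula $\varphi_H$ is sparse, so Theorem 11 gives a unit network $G$ such that $(G,\ell)$ encodes it.

By fixing and quantifying variables, a DNNF for $\Phi_{G,\ell}$ yields one for $\varphi_H$ that is no larger. Its size is therefore at least $2^{\Omega(N)}=\ell^{\Omega(k\sqrt n)}$. ∎

## 7 Related Work

Consistent network updates are surveyed in [10]. The closest work is that of Amiri et al. [1], whose model and block decomposition we use. To our knowledge, their six-flow theorem is the strongest published hardness result for a constant number of acyclic pairs. It does not address planar networks.

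If a pair may contain cycles, feasibility is NP-hard already for two flows. If the whole network is acyclic, it can be decided in time $2^{O(k\log k)}|G|$ [2]. Henzinger et al. [11] prove hardness under capacity augmentation. For strongly loop-free updates without capacities, three rounds are NP-hard for paths [18], and two rounds are NP-hard for routing trees [9]. These last two results rest on forwarding loops, which acyclic pairs exclude. Decision diagrams have been used to represent all update sequences in a related model [14].

The NP-hardness of precedence systems as such is not new. They express Opatrny's betweenness problem [19], as in Section 1.1, and they fall under the classification of Bodirsky and Kára [4].

Our reduction also uses several known ideas. Storing a value as a position among reference elements appears in work of Lokshtanov, Marx and Saurabh [17], Kim and Gonçalves [13], and Casares et al. [6]. Grouping the variables of a sparse instance to gain a logarithmic factor is central to Cygan et al. [7]. Drawing a formula along rows and columns goes back at least to Lichtenstein [15]. The bounds in [6, 7, 13, 17] do not concern the number of vertices of a planar instance, where every gadget and crossing must be paid for. Lemmas 8 and 12 are what preserve the factors $k$ and $\log\ell$ under that measure.

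Lower bounds of this kind are customarily stated under ETH. In view of recently announced subexponential algorithms for vertex-ordering problems [21], we have not taken that hypothesis for granted, and none of our numbered results assumes it.

## 8 Conclusion and Future Work

Unless P = NP, polynomial-time scheduling of acyclic flow pairs ends at two flows, even on planar networks and with only three rounds. For $3\le k\le n^{1/2-\varepsilon}$ and $3\le\ell\le n^2$, the exponent $k\sqrt n\log\ell$ of the separator algorithm is matched by a reduction from 3-SAT, and it is unconditionally optimal for DNNF representations of the switching times.

Two questions remain. First, Lemma 5 beats the separator algorithm for many unit flows and few rounds, but we do not know the right exponent when $k>\sqrt n$ and either the number of rounds or the demands are unrestricted. Second, Theorem 16 concerns the representation of all valid timings. It would be interesting to prove the same unconditional bound for resolution or cutting-plane proofs that no valid timing exists.
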